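# Eigenspectra of smooth population codes, for every stimulus distribution and every dimension

Claude

*Autonomous unpublished manuscript*

## 1. Relating smoothness to sums of eigenvalues

A population code assigns to each stimulus $s$ a vector $\phi(s)$ of noise-free responses. Stringer et al. [1] showed that smoothness on a $d$-dimensional stimulus set forces the principal component variances $\lambda_1\ge\lambda_2\ge\dots$ to decay. For a Lipschitz code and an arbitrary stimulus distribution, they obtained $\lambda_n=O(n^{-1-2/d'})$ for each $d'>d$ (their Theorem 4 and Corollary 4.1). For stimuli uniformly distributed on a closed manifold, they obtained $\lambda_n=o(n^{-1-2/d})$ (their Theorem 5).

Here we prove that the covariance eigenvalues of an $L$-Lipschitz code on a ball of radius $R$ in $\mathbb R^d$ satisfy
$$\sum_{n\ge1}n^{2/d}\lambda_n\le CL^2R^2,$$
**with a single constant $C$ for all stimulus distributions and all dimensions.** We also prove a converse. Unless the distribution is purely singular, every non-negative, non-increasing sequence for which this sum converges is the eigenspectrum of a Lipschitz code.

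### 1.1 Why is counting balls not enough?

The distribution-free bound of Ref. [1] uses only the number of small balls needed to cover the responses. That information cannot give our inequality.

**Example 1.** Let $s$ be an infinite string of independent uniform symbols from an alphabet of size $2^d$. Assign orthonormal vectors to the finite strings, and put $\phi(s)=\sum_{j\ge1}2^{-j}\mathbf e_{s_1\dots s_j}$. For each $j$, the responses are covered by $2^{jd}$ sets of diameter at most $2^{-j}$, much like a $d$-dimensional cube. The $j$th term alone has $2^{jd}$ eigenvalues equal to $2^{-j(d+2)}$. Hence $\lambda_n\ge c_dn^{-1-2/d}$, and $\sum n^{2/d}\lambda_n$ diverges.

In this example each scale contributes equally to the sum. Two effects prevent this in Euclidean space. Where stimuli are evenly spread, the derivative cannot fluctuate at every scale and remain bounded. Where they cluster, the code can be rough, but fewer patches are needed to cover the stimuli. Our proof balances these two effects.

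### 1.2 Notions of eigenspectrum

Codes take values in a separable, infinite-dimensional real Hilbert space $\mathbb H$. Stimuli have a Borel distribution $\mu$, and $\mathbb E\|\phi(s)\|^2<\infty$. We write $\lambda_n$ for the eigenvalues of $\mathbb E[\phi\otimes\phi]$. The nonzero ones are also those of the operator $\mathscr K$ on $L^2(\mu)$ with kernel $\langle\phi(s),\phi(s')\rangle$.

A code is *centered* if $\mathbb E\phi=0$, in which case the $\lambda_n$ are its covariance eigenvalues. Centering replaces $\lambda_n$ by a number in $[\lambda_{n+1},\lambda_n]$.

We use Weyl's inequality for positive compact operators,
$$\lambda_{n+m-1}(\mathscr A+\mathscr B)\le\lambda_n(\mathscr A)+\lambda_m(\mathscr B),\tag{1}$$
and the optimality of principal components: for any finite-dimensional subspace $V$,
$$\sum_{n>\dim V}\lambda_n\le\mathbb E\operatorname{dist}(\phi(s),V)^2.\tag{2}$$
If $(V_u)_{u>0}$ is an increasing family of subspaces with $\dim V_u\le(Au)^{d/2}$, integrating (2) gives
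$$\sum_nn^{2/d}\lambda_n=A\int_0^\infty\sum_{n>(Au)^{d/2}}\lambda_n\,du\le A\,\mathbb E\int_0^\infty\operatorname{dist}(\phi(s),V_u)^2\,du.\tag{3}$$
These facts, and Lemma 1 below, hold for any finite measure, with $\mathbb E$ read as an integral.

We write $\omega$ for the volume of the unit ball of $\mathbb R^d$, and $\|\nabla\phi\|^2=\sum_i\|\partial_i\phi\|^2$. The letter $C$ without a subscript denotes an absolute constant, which may change between occurrences.

### 1.3 Summary of results

Theorem 1 is the inequality announced above. Example 2 shows that its constant cannot be replaced by one tending to zero with $d$.

Theorem 2 restates it without probability: every $L$-Lipschitz image of a ball of radius $R$ lies in an ellipsoid with semi-axes $CLR\,n^{-1/d}$. This extends the bound to curved and unbounded stimulus spaces.

Theorem 3 allows unbounded derivatives and arbitrary distributions on a closed manifold. It contains Theorem 5 of Ref. [1] as a special case.

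Theorem 4 finds the exact prefactor of the $n^{-1-2/d}$ law for every compactly supported distribution on $\mathbb R^d$. Its corollary characterizes the eigenspectra that can occur.

### 1.4 Relation to the theory of integral operators

Eigenvalue bounds for smooth kernels long predate their use in neuroscience. Birman and Solomyak [2] obtain bounds of order $n^{-1-2/d}$ under Sobolev conditions, allowing weights and general measures. Kühn [3] and Cobos and Kühn [4] treat arbitrary measures on compact metric spaces, bounding individual eigenvalues by covering numbers.

For the uniform distribution, convergence of $\sum n^{2/d}\lambda_n$ follows from the proof of Theorem 5 of Ref. [1] by summation by parts, and we do not claim that case. The same argument works whenever the embedding of $H^1$ into $L^2(\mu)$ has singular values $O(n^{-1/d})$. This covers sufficiently integrable densities, and all measures on an interval. For $d\ge2$, however, the embedding need not exist. Even for singular measures obeying a growth condition, the general estimates have a worse exponent when $d\ge3$ [5]. To our knowledge, summability for arbitrary distributions is new for every $d\ge2$, as are the absolute constant and the exact prefactor.

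Several of our tools are borrowed. Counting dyadic cubes by their mass follows Birman–Solomyak [2] and Fefferman–Phong [6]. We use Föllmer's time reversal [7] to couple a distribution to a Gaussian, as Lehec [8] does to prove transport inequalities. The proofs also use a version of de Bruijn's identity and the standard argument for Carleson embedding. The functional of the density in Theorem 4 is the one in Zador's quantization theorem. The reduction to step densities is standard both there [9] and in spectral asymptotics [5].

## 2. A bound independent of distribution and dimension

### 2.1 Allocating dimensions to patches

We will approximate the code by a different subspace on each small patch of stimuli. The first lemma assembles these subspaces, giving priority to patches of high density. The number $m_Q$ plays the role of that density.

**Lemma 1.** *Let $0<\beta<2/d$. For each $j\ge0$, let $\mathcal D_j$ be a finite Borel partition of the stimulus set, and let $Q_j(s)\in\mathcal D_j$ contain $s$. Give each patch $Q$ a subspace $V_Q$ of dimension at most $D$ and a number $m_Q\ge1$, regarding patches of different levels as distinct. Suppose that*
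$$\#\{Q\in\mathcal D_j:m_Q\ge y\}\le\Gamma\,2^{jd}/y\qquad(y\ge1).$$
*Then, with $c=2+(1-4^{d/2-1/\beta})^{-1}$,*
$$\sum_nn^{2/d}\lambda_n\le(c\Gamma D)^{2/d}\,\mathbb E\Big[\|\phi(s)\|^2+\sum_{j\ge0}4^{j+1}m_{Q_{j+1}(s)}^{-\beta}\operatorname{dist}(\phi(s),V_{Q_j(s)})^2\Big].$$

*Proof.* For $Q\in\mathcal D_j$ put $u_Q=4^jm_Q^{-\beta}$. The number of patches of all levels with $u_Q\le u$ is at most
$$\Gamma\sum_{4^j\le u}2^{jd}+\Gamma\sum_{4^j>u}2^{jd}(u/4^j)^{1/\beta}\le c\Gamma u^{d/2}.$$
Let $V_u$ be the sum of their subspaces, and apply (3) with $A=(c\Gamma D)^{2/d}$.

Fix $s$. For $u<1$, bound $\operatorname{dist}(\phi(s),V_u)$ by $\|\phi(s)\|$. For $u\ge1$ there is a last $j$ with $u_{Q_j(s)}\le u$. For this $j$ we have $V_{Q_j(s)}\subset V_u$ and $u<u_{Q_{j+1}(s)}$. The values of $u$ assigned to $j$ therefore have measure at most $u_{Q_{j+1}(s)}$, which gives the stated bound. □

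Because of the exponent $2/d$, factors $C^d$ in $\Gamma$ or $D$ cost only an absolute constant. We can therefore afford exponentially many dimensions for each patch.

### 2.2 Blurring the stimulus

In this subsection and the next, $\mu$ is a probability distribution on the closed unit ball, and $\phi:\mathbb R^d\to\mathbb H$ is 1-Lipschitz. Set
$$\beta=\frac1{2d},\qquad r_j=2^{-j},\qquad t_j=\frac{4^{-j}}d.$$
Let $\gamma_t$ be the Gaussian density with covariance $tI$. Let $X_t=s+Z_t$, where $Z$ is a Brownian motion independent of $s$. Then $X_t$ has density $p_t=\mu*\gamma_t$. Define
$$W_t=p_t(X_t)^{-\beta},\qquad\Psi(t)=\mathbb EW_t=\int p_t^{1-\beta}.$$

Stirling's formula gives
$$C^{-d}\le\omega\,d^{d/2}\le C^d.\tag{4}$$
For $0<\tau<t$, the inequality $|a+b|^2/t\le|a|^2/\tau+|b|^2/(t-\tau)$ gives the classical Harnack inequality
$$p_\tau(z)\le(t/\tau)^{d/2}\exp\Big(\frac{|y-z|^2}{2(t-\tau)}\Big)\,p_t(y).\tag{5}$$

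Our local subspaces come from expanding in orthonormal Hermite polynomials:
$$\phi(z+\sqrt{t_j}\,y)=\sum_\alpha\mathbf c_\alpha(j,z)h_\alpha(y).$$
Let $V_j(z)$ be the span of the coefficients with $|\alpha|\le d$. Its dimension is at most $\binom{2d}d\le4^d$. Put
$$e_j(x,z)=\operatorname{dist}(\phi(x),V_j(z)),\qquad\varepsilon_j(z)=\sum_{|\alpha|>d}\|\mathbf c_\alpha(j,z)\|^2.$$
The function $e_j$ is Borel, being an infimum of continuous functions. It is 1-Lipschitz in $x$, and Parseval's identity gives
$$\int e_j(x,z)^2\gamma_{t_j}(x-z)\,dx\le\varepsilon_j(z).\tag{6}$$

**Lemma 2.** *We have*
$$\sum_nn^{2/d}\lambda_n\le C\,\mathbb E\|\phi(s)\|^2+C\omega^{-\beta}\sum_{j\ge0}4^j\,\mathbb E\big[W_{t_j}e_j(s,X_{t_j})^2\big].$$

*Proof.* Take a maximal $r_j$-separated subset of the unit ball. Let $\mathcal D_j$ be the partition by nearest point, with ties broken in a fixed order. Each patch $Q$ lies within $r_j$ of its center $x_Q$. The open balls $B(x_Q,r_j/2)$ are disjoint, so $\#\mathcal D_j\le3^d2^{jd}$.

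Set $m_Q=1$ at level zero. At level $j\ge1$ set
$$m_Q=1+\omega\sup_{|z-x_Q|\le9r_j}p_{t_{j-1}}(z).$$
By (5), the supremum is at most $C^dp_{2t_{j-1}}(y)$ for every $y\in B(x_Q,r_j/2)$. Averaging over these disjoint balls and summing gives $\sum_{Q\in\mathcal D_j}m_Q\le C^d2^{jd}$. The counting hypothesis of Lemma 1 thus holds with $\Gamma=C^d$.

Now fix $Q\in\mathcal D_j$ and write $B_Q=B(x_Q,3r_j)$. If $x\in Q$ and $z\in B_Q$, then $|z-x|\le4r_j=8r_{j+1}$, and so
$$m_{Q_{j+1}(x)}\ge\omega\,p_{t_j}(z).\tag{7}$$

We choose $V_Q$ at random. Let $q$ be the uniform distribution on $B_Q$. For $x\in Q$, let $\kappa_x$ be the measure $\gamma_{t_j}(z-x)\,dz$ restricted to $B_Q$. Since $B_Q\supset B(x,2r_j)$ and $dt_j=r_j^2$, Markov's inequality shows that $\kappa_x$ has mass at least $3/4$. By (4), $b^{-1}q\le\kappa_x\le bq$ with $b=C^d$.

Let $k=\lceil4b^2\rceil+1$. We claim that every Borel set $E\subset B_Q$ satisfies
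$$q(E)^k\le2\kappa_x(E).\tag{8}$$
This is clear if $\kappa_x(E)\ge1/2$. Otherwise $\kappa_x(B_Q\setminus E)\ge1/4$, so $q(E)\le1-1/(4b)$. It follows that $q(E)^k\le e^{-b}\,b\,\kappa_x(E)\le\kappa_x(E)$.

Draw $z_1,\dots,z_k$ independently from $q$. Integrating (8) over the superlevel sets of $e_j(x,\cdot)^2$ gives
$$\mathbb E_{z_1,\dots,z_k}\min_ie_j(x,z_i)^2\le2\int e_j(x,z)^2\,d\kappa_x(z).$$
Multiply by $m_{Q_{j+1}(x)}^{-\beta}$, integrate over $x\in Q$, and use (7). For at least one choice of the points, $V_Q=\sum_iV_j(z_i)$ then satisfies
$$\int_Qm_{Q_{j+1}(x)}^{-\beta}\operatorname{dist}(\phi(x),V_Q)^2\,d\mu(x)\le2\omega^{-\beta}\,\mathbb E\big[1_{s\in Q}W_{t_j}e_j(s,X_{t_j})^2\big].$$
Its dimension is at most $k4^d\le C^d$. Lemma 1, in which now $c\le4$, completes the proof. □

### 2.3 Summing over scales

Inequality (6) controls the error at a Gaussian point near $X_t$, whereas Lemma 2 involves the error at $s$. We next show that these two points can be coupled closely. Their squared distance, weighted and summed over scales, is controlled by the growth of $\Psi$ under blurring.

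**Lemma 3.** *For each $t>0$ we can write $s=X_t+G_t+U_t$, where $G_t$ has density $\gamma_t$ and is independent of $X_t$, in such a way that*
$$\sum_{j\ge0}4^j\,\mathbb E\big[W_{t_j}|U_{t_j}|^2\big]\le C\Psi(t_0).$$

*Proof.* Put $v_\tau=\nabla\log p_\tau(X_\tau)$ and $U_t=\int_0^tv_\tau\,d\tau$. The integral converges almost surely, because $v_\tau=-\mathbb E[Z_\tau\mid X_\tau]/\tau$ gives $\mathbb E|v_\tau|\le\sqrt{d/\tau}$.

Condition on $X_t=z$, and let $0<\tau<t$. Relative to a Brownian motion $Y$ started at $z$, the law of the reversed path $(X_{t-r})_{0\le r\le t-\tau}$ has density $p_\tau(Y_{t-\tau})/p_t(z)$. By Girsanov's theorem,
$$X_{t-r}-z-\int_{t-r}^tv_\tau\,d\tau\qquad(0\le r<t)$$
is therefore a standard Brownian motion, whatever the value of $z$. This is the time reversal formula [7]. Letting $r\to t$ gives the decomposition.

Write $J(\tau)=\mathbb E[W_\tau|v_\tau|^2]$. Since $\partial_\tau p_\tau=\frac12\Delta p_\tau$, integration by parts gives
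$$\Psi'(\tau)=\tfrac12\beta(1-\beta)J(\tau).$$
This is justified because $\mu$ has compact support, so $p_\tau$ has Gaussian decay and its logarithmic derivatives grow at most polynomially. Hence
$$\int_0^{t_0}J(\tau)\,d\tau\le8d\,\Psi(t_0).\tag{9}$$

For $\tau<t$, inequality (5) and the independence of Brownian increments give
$$\mathbb E[W_t\mid X_\tau]\le(t/\tau)^{1/4}(1-\beta)^{-d/2}W_\tau\le\sqrt2\,(t/\tau)^{1/4}W_\tau.$$
By Cauchy–Schwarz, $|U_t|^2\le2\sqrt t\int_0^t\sqrt\tau\,|v_\tau|^2d\tau$. Combining the two estimates,
$$\mathbb E[W_t|U_t|^2]\le2\sqrt2\,t\int_0^t(\tau/t)^{1/4}J(\tau)\,d\tau.$$
Now $4^jt_j=1/d$ and $\sum_{j:\,t_j\ge\tau}(\tau/t_j)^{1/4}\le C$. The required sum is thus at most $(C/d)\int_0^{t_0}J$, and (9) finishes the proof. □

It remains to sum the Gaussian errors. Expanding to degree $d$ gains a factor $1/d$ over affine approximation, which is what keeps the next constant absolute.

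**Lemma 4.** *We have $\displaystyle\sum_{j\ge0}4^j\int p_{t_j}^{1-\beta}\varepsilon_j\le160\,\Psi(t_0)$.*

*Proof.* Let $Y_0=y,Y_1,\dots$ be a random walk whose independent steps $Y_{i+1}-Y_i$ have densities $\gamma_{t_i-t_{i+1}}$. Both
$$\rho_i=p_{t_i}(Y_i)\qquad\text{and}\qquad M_i=(\nabla\phi*\gamma_{t_i})(Y_i)$$
are martingales. The first is positive, and the second satisfies $\|M_i\|^2\le d$. Write $\Delta_i=\|M_{i+1}-M_i\|^2$.

We first bound $\varepsilon_j$ by these increments. Fix $j$ and $z$, and let $a_m$ be the squared Gaussian $L^2$ norm of the degree-$m$ Hermite component of $(\nabla\phi)(z+\sqrt{t_j}\,\cdot)$. Differentiating the expansion of $\phi$ gives
$$t_ja_m=(m+1)\sum_{|\alpha|=m+1}\|\mathbf c_\alpha\|^2,\qquad\text{so}\qquad4^j\varepsilon_j(z)=\frac1d\sum_{m\ge d}\frac{a_m}{m+1}.$$
Mehler's formula gives $\mathbb E[\|M_{j+l}\|^2\mid Y_j=z]=\sum_m(1-4^{-l})^ma_m$, with the convention $0^0=1$. By orthogonality of martingale increments,
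$$\mathbb E[\Delta_{j+l}\mid Y_j=z]=\sum_m\big[(1-4^{-l-1})^m-(1-4^{-l})^m\big]a_m.$$
All the brackets are non-negative. When $4^{l-1}<m\le4^l$, the mean value theorem bounds the bracket below by
$$\tfrac34\,m\,4^{-l}(1-4^{-l})^{m-1}\ge\frac3{16e}>\frac1{15}.$$
For these $m$ we also have $1/(m+1)\le4^{1-l}$. Consequently
$$4^j\varepsilon_j(z)\le\frac{60}d\sum_{l:\,4^l\ge d}4^{-l}\,\mathbb E[\Delta_{j+l}\mid Y_j=z].\tag{10}$$

Next fix $l\ge0$, and put $H_j=\max_{i\le j}\rho_i^{1-\beta}$, with $H_{-1}=0$. Given $Y_0,\dots,Y_i$, the conditional expectation of $\sum_{j\ge i}\Delta_{j+l}$ is at most $d$. Hence
$$\mathbb E\sum_j\rho_j^{1-\beta}\Delta_{j+l}\le\mathbb E\sum_i(H_i-H_{i-1})\sum_{j\ge i}\Delta_{j+l}\le d\,\mathbb E\sup_j\rho_j^{1-\beta}\le\frac d\beta\,p_{t_0}(y)^{1-\beta}.$$
The last step integrates Ville's inequality, $\mathbb P(\sup_j\rho_j>a\rho_0)\le1/a$.

Finally, integrate over the starting point $y\in\mathbb R^d$. The walk preserves Lebesgue measure, so
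$$\sum_j\int p_{t_j}(z)^{1-\beta}\,\mathbb E[\Delta_{j+l}\mid Y_j=z]\,dz\le2d^2\,\Psi(t_0).$$
Combine this with (10) and $\sum_{4^l\ge d}4^{-l}\le4/(3d)$. □

### 2.4 Lipschitz codes have summable eigenspectra

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge1$, let $\mathcal S$ be a subset of a ball of radius $R$ in $\mathbb R^d$, and let $\phi:\mathcal S\to\mathbb H$ be $L$-Lipschitz. For every probability distribution on $\mathcal S$,*
$$\sum_{n\ge1}n^{2/d}\lambda_n\le C\big(\mathbb E\|\phi(s)\|^2+L^2R^2\big).$$
*For a centered code the sum is at most $2CL^2R^2$.*

*Proof.* Rescale so that $L=R=1$ and the ball is centered at the origin. By Kirszbraun's theorem, $\phi$ has a 1-Lipschitz extension to $\mathbb R^d$. Lemma 3 gives
$$e_j(s,X_{t_j})^2\le2e_j(X_{t_j}+G_{t_j},X_{t_j})^2+2|U_{t_j}|^2.$$
By (6), the conditional expectation of the first term given $X_{t_j}$ is at most $2\varepsilon_j(X_{t_j})$. Lemmas 2–4 therefore yield
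$$\sum_nn^{2/d}\lambda_n\le C\,\mathbb E\|\phi(s)\|^2+C\omega^{-\beta}\Psi(t_0).$$

Every stimulus lies within $2+|Z_{t_0}|$ of $X_{t_0}$, and $t_0=1/d$. Thus
$$W_{t_0}\le(2\pi/d)^{1/4}\exp\big(\tfrac14(2+|Z_{t_0}|)^2\big)\le(2\pi/d)^{1/4}\exp\big(3+\tfrac38|Z_{t_0}|^2\big).$$
Since $\mathbb E\exp(\frac38|Z_{t_0}|^2)=(1-\frac3{4d})^{-d/2}\le2$, we obtain $\Psi(t_0)\le Cd^{-1/4}$. By (4), $\omega^{-\beta}\le Cd^{1/4}$, and the first claim follows.

For a centered code and an independent copy $s'$ of $s$, we have $\mathbb E\|\phi(s)\|^2=\frac12\mathbb E\|\phi(s)-\phi(s')\|^2\le L^2R^2$. This gives the second claim. □

Because the $\lambda_n$ are non-increasing, it follows that $\lambda_n=o(n^{-1-2/d})$ for every distribution on $\mathcal S$.

**Example 2.** By comparing volumes, the unit ball contains $N$ points at mutual distances at least $\delta=N^{-1/d}$. Present them with equal probability, and map them to orthogonal vectors of length $\delta/\sqrt2$. This code is 1-Lipschitz and has $N-1$ covariance eigenvalues equal to $\frac12N^{-1-2/d}$. As $N\to\infty$,
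$$\sum_nn^{2/d}\lambda_n\to\frac d{2(d+2)}\ge\frac16.$$
Theorem 1 is therefore sharp up to an absolute factor in every dimension, even if any fixed number of leading eigenvalues is discarded.

### 2.5 The responses lie in one ellipsoid

Principal axes change with the stimulus distribution. Nevertheless, one set of axes can serve all distributions at once.

**Theorem 2.** *Let $\mathcal S$ and $\phi$ be as in Theorem 1, and fix $s_0\in\mathcal S$. There is an orthonormal sequence $(\mathbf u_n)$, whose closed span contains every $\phi(s)-\phi(s_0)$, such that*
$$\sum_nn^{2/d}\langle\phi(s)-\phi(s_0),\mathbf u_n\rangle^2\le CL^2R^2\qquad\text{for all }s\in\mathcal S.$$

*Proof.* Let $F$ be a finite subset of $\mathcal F=\phi(\mathcal S)-\phi(s_0)$. Let $\mathcal A$ be the convex hull of the symmetric operators on $\operatorname{span}F$ with eigenvalues $1,2^{2/d},3^{2/d},\dots$. Given a distribution on $F$, choose $A\in\mathcal A$ aligned with its principal axes. By Theorem 1,
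$$\mathbb E\langle Ax,x\rangle=\sum_nn^{2/d}\lambda_n\le b,\qquad\text{where }b=CL^2R^2.$$
The minimax theorem now supplies a single $A\in\mathcal A$ with $\langle Ax,x\rangle\le b$ for all $x\in F$.

The sum of the $n$ smallest eigenvalues is a concave function of an operator. For $A$ it is therefore at least $\sum_{k\le n}k^{2/d}\ge n^{1+2/d}/3$. So the positive operator $T=A^{-1}$, extended by zero, satisfies
$$\lambda_n(T)\le3n^{-2/d},\qquad\langle x,y\rangle^2\le b\langle Ty,y\rangle\quad(x\in F,\ y\in\mathbb H).\tag{11}$$

Let $F$ increase to a dense subset of $\mathcal F$, and take a subsequential weak operator limit $T$. The second inequality in (11) passes to the limit for all $x\in\mathcal F$. So does the first, by the min–max principle, since the quadratic forms converge uniformly on the unit sphere of each finite-dimensional subspace. In particular, $T$ is compact.

Let $\mathbf u_n$ be the eigenvectors of $T$ with positive eigenvalues. By (11), each $x\in\mathcal F$ is orthogonal to $\ker T$. Taking $y=\sum_{n\le N}\langle x,\mathbf u_n\rangle\mathbf u_n/\lambda_n(T)$ in (11) gives $\sum_{n\le N}\langle x,\mathbf u_n\rangle^2/\lambda_n(T)\le b$. Now let $N$ increase. □

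**Corollary 2.1.** *Let $\phi$ be a centered code, with any stimulus distribution.*

*(a) If $\phi$ is $L$-Lipschitz on a closed connected $d$-dimensional Riemannian manifold of diameter $R$ and non-negative sectional curvature, then $\sum n^{2/d}\lambda_n\le CL^2R^2$. Without the curvature assumption, the same holds with a constant depending on the manifold.*

*(b) If the responses lie on a compact $d$-dimensional $C^1$ submanifold of $\mathbb H$, then $\sum n^{2/d}\lambda_n<\infty$.*

*(c) If $\phi$ is $L$-Lipschitz on $\mathbb R^d$ and $p>2$, then $\sum n^{2/d}\lambda_n\le C_pL^2(\mathbb E|s|^p)^{2/p}$.*

*Proof.* An ellipsoid as in Theorem 2 bounds the covariance eigenvalue sum of every distribution on it. To see this, apply (3) with $V_u$ spanned by its first $\lfloor u^{d/2}\rfloor$ axes.

For (a), fix a point of the manifold. The exponential map sends the tangent vectors that define minimizing geodesics onto the manifold, and these vectors have length at most $R$. The map is Lipschitz on this set. Under non-negative curvature it is 1-Lipschitz there, by Toponogov's hinge theorem. Apply Theorem 2 to its composition with $\phi$.

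For (b), the submanifold is a finite union of Lipschitz images of cubes. Placing these cubes apart makes it a Lipschitz image of one bounded subset of $\mathbb R^d$.

For (c), normalize $\mathbb E|s|^p=1$. Apply Theorem 2 on each ball $B(0,2^k)$, $k\ge0$, with $s_0=0$. Let $V_u$ be spanned by the first $\lfloor u^{d/2}/((k+1)(k+2))\rfloor$ axes of the $k$th ellipsoid, for all $k$. Then $\dim V_u\le u^{d/2}$, and for $|s|\le2^k$,
$$\int_0^\infty\operatorname{dist}(\phi(s)-\phi(0),V_u)^2du\le C(k+2)^44^kL^2.$$
Since $\mathbb P(|s|>2^{k-1})\le2^{-(k-1)p}$, the result follows from (3). □

## 3. Codes with unbounded derivative

Theorem 5 of Ref. [1] assumes only a finite mean squared derivative, but requires uniformly distributed stimuli. We can remove that requirement by weighting the derivative more heavily near concentrations of stimuli.

Let $\mathcal S$ be a closed $d$-dimensional Riemannian manifold with normalized volume $\sigma$. The *maximal function* of a probability distribution $\mu$ is
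$$\mathcal M\mu(s)=\sup_{0<r\le\infty}\frac{\mu(B(s,r))}{\sigma(B(s,r))}\ge1,\qquad B(s,\infty)=\mathcal S.$$

We need the $L^2$ case of Dorronsoro's theorem [10]. For real $g\in H^1(\mathbb R^d)$,
$$\sum_Q\ell(Q)^{-2}\min_{A\text{ affine}}\int_Q|g-A|^2\le C_d\int|\nabla g|^2,\tag{12}$$
where $Q$ runs over dyadic cubes and $\ell(Q)$ is the side length. By Sobolev extension and scaling, (12) remains true when the sum is restricted to subcubes of a dyadic cube and the integral to that cube. Summing over coordinates extends it to $\mathbb H$-valued functions.

**Theorem 3.** *Let $\phi\in H^1(\mathcal S;\mathbb H)$, and suppose that $\phi$ is continuous or that $\mu$ is absolutely continuous. If $0<\beta\le1$ and $\beta<2/d$, then*
$$\sum_nn^{2/d}\lambda_n\le C_{\mathcal S,\beta}\Big(\mathbb E\|\phi(s)\|^2+\int_{\mathcal S}\|\nabla\phi\|^2(\mathcal M\mu)^{1-\beta}\,d\sigma\Big).$$

*Proof.* Split $\mu$ among finitely many coordinate cubes. By (1), it suffices to treat a measure of mass at most one on $[0,1)^d$.

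Let $\mathcal D_j$ consist of the dyadic cubes of side $2^{-j}$. Let $m_Q$ be the largest of $1$ and the ratios $\mu(Q')/|Q'|$ over dyadic $Q'\supseteq Q$. For $y>1$, the maximal cubes with $\mu(Q')\ge y|Q'|$ have total volume at most $1/y$. Lemma 1 therefore applies with $\Gamma=1$. Also, $m_Q\le C_{\mathcal S}\mathcal M\mu$ throughout $Q$.

Let $A_Q$ be the best affine approximation to $\phi$ in $L^2(Q,dx)$, and put $b_Q^2=|Q|^{-1}\int_Q\|\phi-A_Q\|^2$. Let $V_Q$ be the span of the $d+1$ coefficients of $A_Q$.

Write $Q_i=Q_i(s)$. At every Lebesgue point of $\phi$, and hence $\mu$-almost everywhere, $A_{Q_i}(s)\to\phi(s)$. Equivalence of norms on affine maps gives $\|A_{Q_{i+1}}(s)-A_{Q_i}(s)\|\le C_db_{Q_i}$. Moreover, $m_{Q_j}\le m_{Q_i}\le2^{d(i-j)}m_{Q_j}$ for $i\ge j$. Telescoping, we find
$$2^jm_{Q_{j+1}}^{-\beta/2}\operatorname{dist}(\phi(s),V_{Q_j})\le C_d\sum_{i\ge j}2^{-(i-j)(1-\beta d/2)}\,2^im_{Q_i}^{-\beta/2}b_{Q_i}.$$
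Since $\beta d/2<1$, we may square and sum over $j$ using Young's convolution inequality. We then integrate, using $\mu(Q)\le m_Q|Q|$. The expected sum over $j$ in Lemma 1 is at most
$$C_{d,\beta}\sum_Qm_Q^{1-\beta}\ell(Q)^{-2}\int_Q\|\phi-A_Q\|^2.\tag{13}$$

For each $y>0$, the cubes with $m_Q^{1-\beta}>y$ are the subcubes of a disjoint family of maximal ones. These lie in the set where $(C_{\mathcal S}\mathcal M\mu)^{1-\beta}>y$. Apply (12) on each maximal cube and integrate over $y$. This bounds (13) by the required integral. □

When $\mu=\sigma$ the weight is 1, and we recover Theorem 5 of Ref. [1] in summable form. With more integrability, the distribution can be arbitrary.

**Corollary 3.1.** *If $\phi\in H^1(\mathcal S;\mathbb H)$ is continuous and $\int\|\nabla\phi\|^pd\sigma<\infty$ for some $p>\max(d,2)$, then $\sum n^{2/d}\lambda_n$ is bounded uniformly over all distributions on $\mathcal S$.*

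*Proof.* Choose $2/p<\beta<\min(1,2/d)$, so that $(1-\beta)p/(p-2)<1$. The weak $L^1$ maximal inequality then bounds $(\mathcal M\mu)^{1-\beta}$ in $L^{p/(p-2)}(\sigma)$, uniformly in $\mu$. Apply Hölder's inequality. □

For $d\ge2$ this fails at $p=d$, because the $W^{1,d}$ norm does not control point values.

## 4. The $n\to\infty$ limit

### 4.1 The prefactor of the power law

We now fix the distribution and ask how large a smooth code can make its $n$th eigenvalue. Write $\lambda_n^*(\mu)$ for the supremum of $\lambda_n$ over 1-Lipschitz codes on $\mathbb R^d$. By interlacing, the following limit is the same whether or not the codes are centered.

**Theorem 4.** *Let $\mu$ be a compactly supported finite measure on $\mathbb R^d$, and let $f$ be the density of its absolutely continuous part. Then*
$$\lim_{n\to\infty}n^{1+2/d}\lambda_n^*(\mu)=\frac{(d+2)\,\omega^{2/d}}{4\pi^2}\Big(\int f^{d/(d+2)}\Big)^{(d+2)/d}.$$

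*Proof.* We first reduce to step densities. Let $a^+(\nu)$ and $a^-(\nu)$ be the upper and lower limits of $n^{1+2/d}\lambda_n^*(\nu)$. If $\nu\le\nu_1+\nu_2$ and $0<\delta<1$, then (1) gives
$$a^\pm(\nu)\le(1-\delta)^{-1-2/d}a^\pm(\nu_1)+\delta^{-1-2/d}a^+(\nu_2).\tag{14}$$

Suppose that $\nu$ is carried by a compact set $E$, and that at most $N$ grid cubes of side $h$ meet $E$. Applying (2) to the span of one response from each cube gives $\lambda_{2N}^*(\nu)\le dh^2\nu(E)/N$. As $h\to0$, the number of these cubes is $(|E|+o(1))h^{-d}$. Thus
$$a^+(\nu)\le C_d\,\nu(E)\,|E|^{2/d}.\tag{15}$$

A singular measure is carried by a compact null set up to arbitrarily small mass. By (14) and (15), the singular part of $\mu$ therefore does not affect $a^\pm(\mu)$. The same inequalities show that $a^\pm(f\,dx)$ is continuous under $L^1$ convergence of densities supported in a fixed ball. So is $\int f^{d/(d+2)}$.

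We may thus assume that $\mu=f\,dx$, where $f$ takes positive values $f_i$ on finitely many disjoint cubes $Q_i$ and vanishes elsewhere. Put
$$w_i=f_i^{d/(d+2)},\qquad\Theta=\sum_iw_i|Q_i|,$$
and note that $(f_i/w_i)^{d/2}=w_i$.

For the upper bound, let $(g_k)$ be the orthonormal basis of $L^2(\mu)$ formed by the Neumann eigenfunctions of the cubes. Multiply the Neumann eigenvalues of $Q_i$ by $w_i/f_i$, and order the basis so that the resulting numbers satisfy $\eta_1\le\eta_2\le\dots$. Counting lattice points gives
$$\#\{k:\eta_k\le\eta\}\sim(2\pi)^{-d}\omega\Theta\,\eta^{d/2},\qquad\text{so}\qquad\eta_k\sim4\pi^2\Big(\frac k{\omega\Theta}\Big)^{2/d}.$$
The operator $\mathscr K$ dominates $\lambda_n$ times a projection of rank $n$. The diagonal entries of that projection lie in $[0,1]$ and sum to $n$. Together with Parseval's identity, this gives
$$\lambda_n\sum_{k\le n}\eta_k\le\sum_k\eta_k\langle\mathscr Kg_k,g_k\rangle=\sum_iw_i\int_{Q_i}\|\nabla\phi\|^2\le d\,\Theta.$$
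Since $\sum_{k\le n}\eta_k\sim\frac d{d+2}n\eta_n$, the upper bound follows.

For the lower bound, fix $0<\delta<1/2$. Choose smooth functions $0\le\chi_i\le1$, compactly supported in the interior of $Q_i$, with $\int\chi_i^2\ge(1-\delta^2)|Q_i|$. For large $\eta$, let
$$\Xi_i=\{\xi\in(2\pi/\ell(Q_i))\mathbb Z^d:|\xi|^2\le\eta f_i/w_i\},\qquad N_i=\#\Xi_i,\qquad N=\sum_iN_i.$$
Then $N\sim(2\pi)^{-d}\omega\Theta\,\eta^{d/2}$ and $N_i\sim Nw_i|Q_i|/\Theta$. Define a code with the $N$ coordinates
$$\Big(\frac\lambda{f_i|Q_i|}\Big)^{1/2}\chi_i(x)\,e^{\mathrm i\xi\cdot x}\quad(\xi\in\Xi_i),\qquad\text{where }\lambda=(1-\delta)\frac{(d+2)\Theta}{N\eta}.$$
Replacing each pair $\pm\xi$ by $\sqrt2\cos(\xi\cdot x)$ and $\sqrt2\sin(\xi\cdot x)$ gives a real code with the same kernel.

For a unit vector $\theta$, lattice symmetry gives
$$\sum_{\xi\in\Xi_i}(\xi\cdot\theta)^2=\frac1d\sum_{\xi\in\Xi_i}|\xi|^2\sim\frac{N_i\eta f_i}{(d+2)w_i}.$$
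Hence, uniformly in $\theta$ and on $Q_i$,
$$\|\partial_\theta\phi\|^2=\frac\lambda{f_i|Q_i|}\Big(\chi_i^2\sum_{\xi\in\Xi_i}(\xi\cdot\theta)^2+N_i(\partial_\theta\chi_i)^2\Big)\le1-\delta+o(1).$$
The code is therefore 1-Lipschitz for large $\eta$.

By orthogonality of the exponentials, its second moment matrix is at most $\lambda I$, and its trace is at least $(1-\delta^2)N\lambda$. At least $(1-\delta)N$ eigenvalues are consequently at least $(1-\delta)\lambda$. Given a large $n$, choose $\eta$ so that $N\sim n/(1-2\delta)$. Then $\lambda_n^*(\mu)\ge(1-\delta)\lambda$. Letting $n\to\infty$ and then $\delta\to0$ proves the lower bound. □

### 4.2 Which eigenspectra can occur?

No single code sustains a positive prefactor for all $n$, by Theorem 1. Combining the codes that are nearly optimal for different $n$ shows that this theorem is the only restriction.

**Corollary 4.1.** *Let $\mu$ be a compactly supported probability distribution on $\mathbb R^d$ that is not purely singular. A sequence $a_1\ge a_2\ge\dots\ge0$ is the covariance eigenspectrum of a Lipschitz code if and only if $\sum n^{2/d}a_n<\infty$. If instead $\mu$ is purely singular, some sequences satisfying this condition are not attained.*

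*Proof.* Necessity is Theorem 1. For sufficiency, Theorem 4 supplies $c>0$ and centered 1-Lipschitz codes $\phi_j$, $j\ge0$, with
$$\lambda_{2^{j+1}}(\phi_j)\ge c\,2^{-j(1+2/d)}.$$
Put $b_j^2=2^{j(1+2/d)}a_{2^j}/c$. Then $\sum b_j^2<\infty$ by condensation, so the orthogonal sum $\phi=\bigoplus_jb_j\phi_j$ is centered and Lipschitz. Its kernel operator dominates that of each summand, so $\lambda_n(\phi)\ge a_{2^j}\ge a_n$ for $2^j\le n<2^{j+1}$. Contracting each principal axis by a suitable factor produces the eigenvalues $a_n$ exactly, without increasing the Lipschitz constant.

If $\mu$ is singular, Theorem 4 lets us choose increasing $n_k$ with $\lambda_{n_k}^*(\mu)\le4^{-k}n_k^{-1-2/d}$. The sequence $a_n=\sum_{k:\,n_k\ge n}2^{-k}n_k^{-1-2/d}$ satisfies the summability condition. A code attaining it would need $L^2\ge2^k$ for every $k$. □

### 4.3 Implications for finite experiments

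An experiment presents finitely many stimuli, so its eigenspectrum eventually vanishes and satisfies any asymptotic bound trivially. Theorem 1 still applies, with the same constant, to the empirical distribution of those stimuli.

Suppose that the noise-free covariance eigenvalues satisfy $\lambda_n\ge An^{-1-2/d}$ for all $n\le N$, and that the stimuli lie in a $d$-dimensional ball of radius $R$. Then two of the stimuli actually presented must satisfy
$$\frac{\|\phi(s)-\phi(s')\|}{|s-s'|}\ge\frac{\sqrt{A\log N}}{CR}.$$
A code that holds the critical power law at fixed amplitude over a growing range must therefore become increasingly sensitive to its input, however the stimuli are chosen.
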